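\documentclass[11pt]{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\sfat}{\operatorname{sfat}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\FF}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\title{Private Learning Is Hard in Dimension Almost Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Stemmer and Tsfadia showed that privately learning a finite class $\FF$ of VC dimension two can require $\Omega(\log\log\log|\FF|)$ examples. We ask what happens when the labels are real and the dimension is two only after very small differences between labels are ignored. We show that the cost of privacy can then be polynomial in $\log|\FF|$, which matches the generic upper bound up to the exponent. For example, there are classes whose fat-shattering dimension is at most two at every scale above $O((\log|\FF|)^{-1/3})$ and that require $(\log|\FF|)^{1/6-o(1)}$ examples under approximate differential privacy. The bound remains polynomial if the dimension at every scale $\eta$ is restricted to $O(\eta^{-p})$, for any fixed $p>0$. The classes are built from distance functions on closed hyperbolic manifolds.
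\end{abstract}

\section{Introduction}
How expensive can privacy be for a class that has dimension two at every scale that matters to the learner? At constant accuracy and confidence, a finite class $\FF$ of $[0,1]$-valued functions can be learned privately from $O(\log|\FF|)$ examples by the exponential mechanism~\cite{MT,KLNRS}. Without privacy, $O(1)$ examples suffice as soon as the fat-shattering dimension $\fat_\eta(\FF)$ is bounded at one small constant scale $\eta$. For binary classes this dimension is the VC dimension.

Stemmer and Tsfadia~\cite{ST} recently constructed classes of VC dimension two that require $\Omega(\log\log\log|\FF|)$ examples under approximate differential privacy. Their \emph{gallery class} is defined by reachability in a finite graph with no short induced cycles other than triangles. Locally such a graph looks like a thickened tree, and this keeps the dimension at two. Building the graph is costly, and its size accounts for the three logarithms.

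We ask what can be gained if the space resembles a tree only up to a bounded error in distances, and the label fades gradually with the distance from the target. The error then affects the dimension only at very fine scales. Our main result is that this relaxation removes two of the three logarithms. It also controls the sequential fat-shattering dimension $\sfat_\eta$, the real-valued analogue of the Littlestone dimension. Error is measured in the absolute loss, and the definitions are in Section~\ref{sec:names}.

\begin{theorem}\label{main}
For every sufficiently large integer $m$ and every $R\ge\log m$ there is a finite class $\FF$ of $[0,1]$-valued functions with $\log|\FF|=O(m^2R)$ and the following properties.
\begin{enumerate}
\item For every $\eta\ge6/R$, we have $\fat_\eta(\FF)\le2$ and $\sfat_\eta(\FF)\le10/\eta$.
\item For every $\eta>0$, we have $\fat_\eta(\FF)\le m+3$ and $\sfat_\eta(\FF)=O(1/\eta+mR)$.
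\item A realizable $(\frac1{10},\frac1{10})$-learner for $\FF$, proper or not, that satisfies $(1,m^{-1/2})$-DP needs $\Omega(\sqrt m/\log^2m)$ examples.\footnote{Thus $\delta$ is the reciprocal of the lower bound, up to logarithmic factors. Unlike in~\cite{ST}, it is fixed together with the class and is not a function of the learner's sample size.}
\end{enumerate}
\end{theorem}

The choice $R=m$ gives the example in the abstract. The choices $R=m^{1/p}$ and $R=2^m$ give the two parts of the next corollary. In both, item~1 is used for $\eta\ge6/R$ and item~2 for smaller $\eta$.

\begin{corollary}\label{cor}
With the learning and privacy parameters of Theorem~\ref{main}, there are arbitrarily large finite classes of each of the following kinds. The dimension bounds hold for all $0<\eta\le1$, with absolute constants.
\begin{enumerate}
\item For any fixed $0<p\le1$, classes with $\fat_\eta=O(\eta^{-p})$ and $\sfat_\eta=O(\eta^{-1-p})$ that require $(\log|\FF|)^{p/(4p+2)-o(1)}$ examples.
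\item Classes with $\fat_\eta=O(\log(2/\eta))$ and $\sfat_\eta=O(\eta^{-1}\log(2/\eta))$ that require $(\log\log|\FF|)^{1/2-o(1)}$ examples.
\end{enumerate}
\end{corollary}

So no polynomial bound on the growth of the fat-shattering dimension, however small its exponent, permits a private learner with $(\log|\FF|)^{o(1)}$ examples.

The construction applies to any metric space that is locally close to a tree. On graphs of large girth there is no error at all, and the construction then determines the endpoint of a known sufficient condition. Golowich~\cite{Gol} proved that a class is privately learnable whenever $\liminf_{\eta\to0}\eta\cdot\sfat_\eta=0$.

\begin{theorem}\label{thm:end}
There are a constant $c>0$ and a countable class $\FF$ of $[0,1]$-valued functions with $\fat_\eta(\FF)\le2$ and $\sfat_\eta(\FF)\le11/\eta$ for every $\eta>0$, such that for every $n$, no realizable $(\frac1{10},\frac1{10})$-learner for $\FF$ with $n$ examples satisfies $(1,c/n^2)$-DP.
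\end{theorem}

Multiplying the labels by a small constant makes $\sup_\eta\eta\cdot\sfat_\eta$ as small as we like. Hence the zero in Golowich's condition cannot be replaced by any positive number, even in pseudo-dimension two.

\paragraph{Relation to earlier work.}
Under the dimension bounds of Corollary~\ref{cor}, the largest published lower bound we know of is the $\Omega(\log\log\log|\FF|)$ of~\cite{ST}. We do not improve that bound for binary classes, because Theorem~\ref{main} allows the dimension to exceed two below the scale $6/R$. For binary classes, Moran and Yan~\cite{MY} gave an upper bound nearly linear in the Littlestone dimension, and Dharangutte and Sanyal~\cite{DS} characterized the private sample complexity by a new parameter.

For real-valued classes, Jung, Kim and Tewari~\cite{JKT} showed that private learnability forces $\sfat_\eta$ to be finite at every scale. Moran, Shlimovich and Yan~\cite{MSY} gave a partial binary class of Littlestone dimension one that is not privately learnable. One can read its undefined label as $1/2$, but the resulting class has unbounded fat-shattering dimension already at scale $1/2$.

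We take our overall plan from~\cite{ST}. It is to bound the dimension by local tree structure, show that a search problem is hard under privacy, and decode a solution to that problem from an arbitrary predictor. Decoding a \emph{list} from a predictor also appears in~\cite{MSY}. Our bound for the search problem is a score attack~\cite{CWZ}, a descendant of fingerprinting arguments~\cite{BUV,DSSUV}. Portella and Harvey~\cite{PH} earlier combined such attacks with Stokes' theorem. The manifolds we use are classical.

\subsection{Proof idea}
This subsection is only a guide. The proofs in later sections do not rely on it.

\subsubsection{Warmup: fading balls in a tree}
Let the target be a vertex $x$ of a tree. A vertex $y$ has label $1$ if it is within distance $R$ of $x$, and label $0$ if it is beyond distance $2R$. In between, the label decreases linearly. Of any three balls in a tree that have a common point, one contains the intersection of the other two. It follows that three vertices cannot be shattered at any scale.

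Now suppose that distances agree with those of a tree only up to an additive constant. Labels change at rate $1/R$, so the argument still applies at scales above $O(1/R)$. It also looks only at points within distance $O(R)$ of each other. We may therefore use any space that is approximately a tree on balls of radius $O(R)$.

\subsubsection{A space with no root}
Our search problem is to \emph{locate a cluster}. We receive points that lie close together, and must output a short list containing them. In a rooted tree there is a natural way to hide the individual points. We walk toward the root, and the paths from nearby points merge. We need a space in which no such direction exists.

Hyperbolic space $\HH^m$ satisfies the four-point inequality of trees up to an error that does not depend on $m$. A closed quotient of $\HH^m$ has no root, and it can be chosen to look like $\HH^m$ up to radius $R$ while being covered by only $e^{O(m^2R)}$ unit balls. This is where we save two exponentials.

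\paragraph{Why is locating hard?}
Draw the data from a bump around a uniformly random center $c$, and let $X$ be a unit vector field pointing toward the algorithm's output. Volume in $\HH^m$ grows at exponential rate $m-1$. So $X$ has divergence about $-m$ at $c$, even if the output is at distance $R$ from $c$. On a closed manifold we can integrate by parts with no boundary term. This shows that the correlations between $X$ and the scores of the individual samples sum to about $m$. Privacy limits each correlation to $O(\sqrt m)$, so there must be $\Omega(\sqrt m)$ samples.

\subsubsection{From predictors to locations}
An improper predictor could accept a tenth of the space and reveal little about the cluster. To prevent this, an input will be a \emph{name} of a point. With $v$ points we use only about $v^{2/3}$ names, and each point has several of them. A predictor is then described by too few bits to be accurate for more than about $v^{2/3}$ points. We assign the names so that two of them determine where they occur together. This preserves the bound on the dimension.

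A list of $v^{2/3}$ points is still too long for the privacy argument. So we restrict the space to a neighborhood of the list, assign new names, and learn again from fresh data. After $O(\log m)$ rounds the list is short enough. At least one of the classes that can arise in this process must therefore be hard.

\section{Names for the points of a metric space}\label{sec:names}
\paragraph{Conventions.}
Logarithms are natural unless a base is shown. Privacy is with respect to replacing one record, and is required on all databases. A realizable $(\alpha,\beta)$-learner receives independent examples $(a,f(a))$, for an arbitrary $f\in\FF$ and an arbitrary distribution of $a$. With probability at least $1-\beta$ it must return a real-valued predictor $h$ with $\EE|h(a)-f(a)|\le\alpha$.

Given an input $a$, a threshold $r$ and a scale $\eta$, call $f$ \emph{high} if $f(a)\ge r+\eta/2$ and \emph{low} if $f(a)\le r-\eta/2$. The dimension $\fat_\eta(\FF)$ is the largest number of inputs, each with its own threshold, on which $\FF$ realizes every pattern of high and low. The pseudo-dimension is $\sup_\eta\fat_\eta(\FF)$. The dimension $\sfat_\eta(\FF)$ is the largest depth of a complete binary tree, with an input and a threshold at each internal node and children marked high and low, in which every branch is realized by a member of $\FF$. Both vanish for $\eta>1$, so we assume $\eta\le1$.

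\paragraph{The setting.}
Throughout Sections~\ref{sec:names}--\ref{sec:locate}, fix a finite metric space $(V,d)$ and a radius $R>0$. Let $B\ge B_0$ be an upper bound on the number of points in a closed ball of radius $8R$, where $B_0$ is a sufficiently large absolute constant.

Let $\Omega\subseteq V$ have size $v\ge B^{12}$. Put $s=\lceil v^{2/3}\rceil$ and $D=\lceil4\log v\rceil$. We give each point of $\Omega$ a tuple of $D$ \emph{names} from $[s]=\{1,\ldots,s\}$. Write $Y_a$ for the set of points whose tuple contains $a$. A point is \emph{heavy} for $T\subseteq[s]$ if at least a $|T|/s+1/2$ fraction of the entries of its tuple lie in $T$.

\begin{lemma}\label{names}
The tuples can be chosen with the following properties.
\begin{enumerate}
\item[(N1)] Distinct points with a common name are at distance more than $8R$.
\item[(N2)] Let $a\ne a'$, $y,z\in Y_a$ and $y',z'\in Y_{a'}$. If $d(y,y')\le4R$ and $d(z,z')\le4R$, then $y=z$ and $y'=z'$.
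\item[(N3)] For every $T\subseteq[s]$, fewer than $s$ points are heavy for $T$.
\end{enumerate}
\end{lemma}
Property (N3) is the usual sampling property of a random bipartite graph~\cite{Zuc}. We need to obtain it together with the other two.
\begin{proof}
Process the points one at a time. Put $J=8vD^2/s\ge1$, and call a name \emph{full} if at least $J$ earlier points have it. A tuple is \emph{allowed} for the next point $w$ if it contains no full name and preserves (N1) and (N2) among the points processed so far. Give $w$ a uniformly random allowed tuple. In this process no name is ever held by more than $2J$ points.

We claim that a uniform tuple from $[s]^D$ is allowed with probability at least $1/2$. At most $vD/J=s/(8D)$ names are full, so the tuple contains one with probability at most $1/8$. It violates (N1) with probability at most $BD^2/s$.

Suppose it preserves (N1) and violates (N2). By (N1), either of the equalities $y=z$ and $y'=z'$ implies the other, so both fail. One of the four points is $w$, and by symmetry we may assume $y=w$. Then $z$ is an earlier point. So is $z'$, since $z'=w$ would give $d(y,z)\le4R$, contrary to (N1). Call two distinct names \emph{linked} if they belong to earlier points, possibly equal, at distance at most $4R$. Thus $a$ and $a'$ are linked. There are two cases.

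If $y'=w$, then two entries of the new tuple are linked. There are at most $vBD^2$ linked ordered pairs, so this has probability at most $vBD^4/s^2$. If $y'\ne w$, then $a'$ is one of the at most $BD$ names of earlier points within $4R$ of $w$. Each of them is linked to at most $2JBD$ names. The tuple contains one of those with probability at most $2JB^2D^3/s=16vB^2D^5/s^2$.

Since $B^2\le v^{1/6}$, the probabilities sum to $1/8+O(D^5v^{-1/6})$. This is at most $1/2$ when $B_0$ is large, which proves the claim.

Now fix $T$. By Hoeffding's inequality, a uniform tuple makes its point heavy with probability at most $e^{-D/2}\le v^{-2}$. By the claim, each point is therefore heavy with probability at most $2v^{-2}\le1/v$, given all earlier choices. The probability that at least $s$ points are heavy is at most $\binom vs v^{-s}\le1/s!$. Since $2^s<s!$, some outcome satisfies (N3).
\end{proof}

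\section{The class and its dimensions}\label{sec:class}
Fix names as in Lemma~\ref{names} for every $\Omega\subseteq V$ of size at least $B^{12}$. Let $\varphi(t)$ equal $1$ for $t\le R$, equal $2-t/R$ for $R\le t\le2R$, and equal $0$ for $t\ge2R$. Define a class on the domain $[s]$ by
\[
 \FF_\Omega=\{f_x:x\in\Omega\},\qquad f_x(a)=\varphi\bigl(d(x,Y_a)\bigr),
\]
with $d(x,\varnothing)=\infty$. We refer to $x$ itself as the target.

\begin{definition}
The space $V$ is \emph{$\kappa$-treelike} if any four points, not necessarily distinct, with pairwise distances at most $6R$ satisfy Gromov's four-point inequality~\cite{Gro}
\begin{equation}\label{four}
 d(x_1,x_2)+d(x_3,x_4)\le\max\bigl\{d(x_1,x_3)+d(x_2,x_4),\ d(x_1,x_4)+d(x_2,x_3)\bigr\}+\kappa .
\end{equation}
\end{definition}

\paragraph{Two observations.}
If $f_x(a)>0$, then by (N1) exactly one point of $Y_a$ lies within $2R$ of $x$. Call it the \emph{witness} of $a$ for $x$. Two witnesses for the same target are within $4R$ of each other. So (N2) gives
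\begin{equation}\label{witness}
 \text{targets that are positive on two distinct names have the same witnesses for both.}
\end{equation}
Next, let $r$ be a threshold at $a$ for which both high and low occur. Then $\eta/2\le r\le1-\eta/2$, and a high target is positive on $a$. Call $\rho=(2-r)R$ the \emph{radius} of this threshold. By the definition of $\varphi$,
\begin{equation}\label{radius}
 x\text{ high}\ \Longrightarrow\ d(x,Y_a)\le\rho-\eta R/2,
 \qquad x\text{ low}\ \Longrightarrow\ d(x,Y_a)\ge\rho+\eta R/2 .
\end{equation}

\begin{lemma}\label{dimensions}
Let $V$ be $\kappa$-treelike. If $\eta R>\kappa$ then $\fat_\eta(\FF_\Omega)\le2$. If $\eta R\ge2\kappa$ then $\sfat_\eta(\FF_\Omega)\le10/\eta$. For every $\eta$, we have $\sfat_\eta(\FF_\Omega)\le1/\eta+1+\log_2B$.
\end{lemma}
\begin{proof}
Suppose that $a_1,a_2,a_3$ are shattered, with radii $\rho_1,\rho_2,\rho_3$. Take a target that is high on all three, and let $y_1,y_2,y_3$ be its witnesses. Order the names so that the first of
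\[
 \rho_1+d(y_2,y_3),\qquad\rho_2+d(y_1,y_3),\qquad\rho_3+d(y_1,y_2)
\]
is the largest, and call it $S$. Let $x$ be low on $a_1$ and high on $a_2,a_3$. By~\eqref{witness}, its witnesses for $a_2,a_3$ are $y_2,y_3$. The points $x,y_1,y_2,y_3$ have pairwise distances at most $6R$. By~\eqref{radius},
\[
 d(x,y_1)+d(y_2,y_3)\ge S+\eta R/2,
\]
while $d(x,y_2)+d(y_1,y_3)$ and $d(x,y_3)+d(y_1,y_2)$ are both at most $S-\eta R/2$. Now~\eqref{four} gives $\eta R\le\kappa$. This proves the first claim.

For the other claims, take a shattered tree and follow the branch that is always high. Each time a name is repeated on this branch its threshold rises by at least $\eta$, because some target is high at the earlier node and low at the later one. So the first name occurs at most $1/\eta$ times. Unless the branch ends sooner, it meets two distinct names within $1/\eta+1$ nodes. By~\eqref{witness}, the targets consistent with the branch up to there all lie within $2R$ of one point. There are at most $B$ of them, so at most $\log_2B$ nodes remain. This proves the third claim.

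At any later node, let $W$ be the set of targets consistent with the branch so far. Then $\diam W\le4R$. Let $a$ and $\rho$ be the name and radius at this node, and let $W'\subseteq W$ consist of the high targets. Their witnesses for $a$ are within $8R$ of each other, so by (N1) they are a single point $y$. Pick a low target $x''\in W$. For $x,x'\in W'$, inequalities~\eqref{four} and~\eqref{radius} give
\[
 d(x,x')+\rho+\eta R/2\le d(x,x')+d(y,x'')\le\rho-\eta R/2+\diam W+\kappa .
\]
If $\eta R\ge2\kappa$, it follows that $\diam W'\le\diam W-\eta R/2$. There are then at most $8/\eta$ later nodes, and the depth is at most $9/\eta+1\le10/\eta$.
\end{proof}

\section{Locating a cluster from arbitrary predictors}\label{sec:locate}
\begin{definition}
A \emph{cluster} is a distribution $\mu$ on $V$ whose support has diameter at most $R$. A \emph{locator} receives points of $V$ and always outputs a set $A\subseteq V$ with $|A|\le B^{12}$. For every cluster $\mu$, when the points are independent draws from $\mu$, it must satisfy $\supp\mu\subseteq A$ with probability at least $9/10$.
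\end{definition}

\begin{lemma}\label{reduction}
Let $n\ge1$ and $k\ge2$ be integers with $nk\le B$ and $\log|V|\le(10/9)^k\log B$. Suppose that every class $\FF_\Omega$ has a $(1,\delta)$-private $(\frac1{10},\frac1{10})$-learner using at most $n$ examples. Then there is a $(1,\delta)$-private locator using $nk^2$ points.
\end{lemma}
\begin{proof}
Split the input into $k^2$ batches of $n$ points, with $k$ batches for each of $k$ rounds. The locator keeps a set $\Omega$, initially $V$. It stops and outputs $\Omega$ as soon as $|\Omega|<B^{12}$.

\emph{One run.} Convert each point $y$ of a batch separately into an example. With probability $1/2$ use $(a,1)$, where $a$ is a uniform entry of the tuple of $y$, or a fixed name if $y\notin\Omega$. Otherwise use $(a,0)$, with $a$ uniform in $[s]$. Run the learner for $\FF_\Omega$ to obtain $h$, and put $T=\{a:h(a)>1/2\}$.

Suppose that the batch is drawn from a cluster $\mu$ with $\supp\mu\subseteq\Omega$, and fix $x\in\supp\mu$. In the first branch the label equals $f_x(a)$, because $d(x,y)\le R$. In the second it equals $f_x(a)$ unless $a$ is a name of a point within $2R$ of $x$. This has probability at most $\lambda=BD/s$, and
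\[
 n\lambda\le B^2D/s\le Dv^{-1/2}\le1/10 .
\]
So the converted batch is within total variation distance $1/10$ of a sample labeled by $f_x$. With probability at least $4/5$, the predictor has error at most $1/10$ against $f_x$.

Assume that it does, and let $t$ be the probability that a name from the first branch lies in $T$. The loss is at least $1/2$ on a name outside $T$ with label one, and on a name in $T$ with label zero. Hence
\[
 \tfrac14(1-t)+\tfrac14\bigl(|T|/s-\lambda\bigr)\le\tfrac1{10},
\]
which gives $t\ge|T|/s+1/2$. By averaging, some point of $\supp\mu$ is heavy for $T$.

\emph{One round.} Perform $k$ independent runs. Replace $\Omega$ by the set of its points that lie within $R$ of a point heavy for one of the $k$ sets $T$. By (N3), the new set always has size at most
\[
 ksB\le2v^{5/6}\le v^{9/10}.
\]
Therefore the locator stops within $k$ rounds. A round that starts with $\supp\mu\subseteq\Omega$ preserves this inclusion except with probability $5^{-k}$. The total failure probability is at most $k5^{-k}\le1/10$.

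\emph{Privacy.} Replacing one point affects one batch. Condition on the coins used for conversion and on the runs that precede this batch. At most one example of its run changes, so the output of that run is $(1,\delta)$-private. Everything afterward depends on the batch only through this output.
\end{proof}

\section{The privacy bound on a hyperbolic manifold}\label{sec:privacy}
Let $\HH^m$ be real hyperbolic space of curvature $-1$. In the hyperboloid model it is one sheet of $\{x\in\RR^{m+1}:\langle x,x\rangle=-1\}$ for a form of signature $(m,1)$, and $\cosh d(x,y)=-\langle x,y\rangle$. Appendix~\ref{sec:manifold} proves the geometric facts we need.

\begin{lemma}\label{manifold}
Let $m\ge3$ and $\ell\ge\log m$.
\begin{enumerate}
\item Any four points of $\HH^m$ satisfy~\eqref{four} with $\kappa=3$.
\item A ball of radius $t$ in $\HH^m$ has at most $4e^{(m-1)t}$ times the volume of a ball of radius $1/2$.
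\item There is a group $\Gamma$ of isometries of $\HH^m$ in which every nonidentity element moves every point by at least $\ell$, and such that $M=\Gamma\backslash\HH^m$ is compact and has at most $e^{O(m^2\ell)}$ times the volume of a ball of radius $1/2$.
\end{enumerate}
\end{lemma}

Let $m$ be large and $R\ge\log m$, and take $M$ with $\ell=1000R$. Balls of radius less than $500R$ in $M$ are embedded. Balls of radius at most $250R$ lift to $\HH^m$ with all distances preserved. Let $V$ be a maximal subset of $M$ with pairwise distances at least one, equipped with the metric of $M$. Every point of $M$ is within distance one of $V$, and the open balls of radius $1/2$ around the points of $V$ are disjoint. Lemma~\ref{manifold} shows that $V$ is $3$-treelike and that we may take
\begin{equation}\label{sizes}
 B=e^{9mR},\qquad\text{with}\qquad\log|V|=O(m^2R).
\end{equation}
Below, $\nabla$, $\dv$ and $\Delta=\dv\nabla$ are the Riemannian operators, and a dot denotes the Riemannian inner product.

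\begin{lemma}\label{field}
Put $\beta=(m-1)/2$. For every $A\subseteq V$ with $|A|\le B^{12}$ there is a smooth vector field $X_A$ on $M$ such that, at every $c\in M$,
\[
 |X_A(c)|\le1,\qquad-\dv X_A(c)\ge\frac\beta2\,\mathbf1\{d(c,A)\le6\}-\frac1\beta .
\]
\end{lemma}
\begin{proof}
Let $\psi(t)=(\cosh t)^{-\beta}$, viewed as a function of the distance $t$ from a fixed point of $\HH^m$. It is smooth, $|\nabla\psi|\le\beta\psi$, and
\[
 \Delta\psi=\psi''+(m-1)\coth t\cdot\psi'
 =\Bigl(\beta^2\tanh^2t-\frac{\beta}{\cosh^2t}-\beta(m-1)\Bigr)\psi\le-\beta^2\psi .
\]
Put $L=400R$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $[0,L]$, vanishes beyond $L+1$, and has first and second derivatives bounded by an absolute constant. The product rule gives
\[
 |\nabla(\chi\psi)|\le\beta\chi\psi+O(\psi(L)),\qquad
 \Delta(\chi\psi)\le-\beta^2\chi\psi+O(m\psi(L)).
\]
Since $L+1<500R$, the function $u(c)=\sum_{z\in A}(\chi\psi)(d(c,z))$ is smooth on $M$, and these estimates apply to each summand.

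Put $\tau=\psi(6)\ge e^{-6\beta}$. The error terms sum to at most $O(m)\,e^{108mR}(2e^{-400R})^\beta$. As $\beta\ge m/3$, this is at most $\tau$ for large $m$. Thus
\[
 |\nabla u|\le\beta u+\tau,\qquad\Delta u\le-\beta^2u+\tau .
\]
Set $X_A=\nabla u/(\beta(u+\tau))$. Then $|X_A|\le1$, and
\[
 \dv X_A=\frac{\Delta u}{\beta(u+\tau)}-\frac{|\nabla u|^2}{\beta(u+\tau)^2}
 \le-\frac{\beta u}{u+\tau}+\frac1\beta .
\]
Finally, $u\ge0$ everywhere, and $u(c)\ge\tau$ when $d(c,A)\le6$.
\end{proof}

\paragraph{The distribution.}
For $c\in\HH^m$, let $p(c,\cdot)$ be the probability density on $\HH^m$ proportional to $(\cosh d(c,\cdot))^{-2m}$. The distance from $c$ has density proportional to $(\sinh t)^{m-1}(\cosh t)^{-2m}$. This expression is at least $15^{-m}$ on $[1,2]$ and at most $(2e^{-t})^{m+1}$ everywhere. So the distance exceeds $5$ with probability at most $(30e^{-5})^m\le e^{-m}$.

Projection to $M$ gives a distribution $P_c$ for each $c\in M$. Its density is $p_M(c,y)=\sum_{\gamma\in\Gamma}p(c,\gamma y)$, computed from any lifts. An orbit has $O(e^{(m-1)t})$ points in a ball of radius $t$, so the series and its gradient in $c$ converge uniformly. Define the \emph{score} $\sigma(c,y)=\nabla_c\log p_M(c,y)$.

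On $\HH^m$, the vector $\nabla_c\log p(c,y)$ has length $2m\tanh d(c,y)\le2m$. When $y$ has density $p(c,\cdot)$, its direction is uniform and independent of its length. The score $\sigma$ is the conditional expectation of this vector given the projection of $y$. By Jensen's inequality, for every tangent vector $w$ at $c$ with $|w|\le1$,
\begin{equation}\label{score}
 |\sigma(c,y)|\le2m,\qquad\EE_{y\sim P_c}\bigl(w\cdot\sigma(c,y)\bigr)^2\le\frac{(2m)^2}m=4m .
\end{equation}

\begin{lemma}\label{hard}
For sufficiently large $m$, a $(1,m^{-1/2})$-private locator for $V$ needs at least $\sqrt m/48$ points.
\end{lemma}
\begin{proof}
Suppose it uses $N\le\sqrt m$ points. Draw $c$ uniformly from $M$, and draw $y_1,\ldots,y_N$ independently from $P_c$. Round each $y_i$ to a nearest point of $V$ by a fixed rule, and let $A$ be the locator's output. Conditioned on $d(c,y_i)\le5$, the rounded point lies within $6$ of $c$. Its conditional distribution is a cluster, since $R\ge12$. Hence
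\[
 \Pr[d(c,A)\le6]\ge\tfrac9{10}-Ne^{-m}\ge\tfrac45 .
\]
Lemma~\ref{field} now gives $-\EE[\dv X_A(c)]\ge2\beta/5-1/\beta\ge m/6$.

For each of the finitely many possible outputs $E$, put $q_E(c)=\Pr[A=E\mid c]$. Differentiating the product density gives $\nabla q_E(c)=\EE\bigl[\mathbf1\{A=E\}\sum_i\sigma(c,y_i)\mid c\bigr]$. Since $M$ is compact and has no boundary, the divergence theorem gives $-\int_Mq_E\dv X_E=\int_MX_E\cdot\nabla q_E$. Summing over $E$, we obtain
\begin{equation}\label{parts}
 \frac m6\le-\EE[\dv X_A(c)]=\sum_{i=1}^N\EE\bigl[X_A(c)\cdot\sigma(c,y_i)\bigr].
\end{equation}

Fix $i$, and let $A'$ be the output after $y_i$ is replaced by a fresh draw from $P_c$. For fixed $c$ and fixed samples, $E\mapsto|X_E(c)\cdot\sigma(c,y_i)|$ is a function of the output with values in $[0,2m]$. Apply privacy to its level sets and average. This gives
\[
 \EE|X_A(c)\cdot\sigma(c,y_i)|\le e\,\EE|X_{A'}(c)\cdot\sigma(c,y_i)|+2m\cdot m^{-1/2}.
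\]
Given $c$, the point $y_i$ is independent of $A'$. By~\eqref{score}, the right-hand side is at most $(2e+2)\sqrt m\le8\sqrt m$. Substituting in~\eqref{parts} gives $N\ge\sqrt m/48$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By~\eqref{sizes}, there is an integer $k\ge2$ with $k=O(\log m)$ and $\log|V|\le(10/9)^k\log B$. Let $n$ be the largest integer with $nk^2<\sqrt m/48$. For large $m$ we have $n\ge1$ and $nk\le B$. By Lemmas~\ref{reduction} and~\ref{hard}, some class $\FF=\FF_\Omega$ has no $(1,m^{-1/2})$-private $(\frac1{10},\frac1{10})$-learner with at most $n$ examples. This is item~3. Also $\log|\FF|\le\log|V|=O(m^2R)$. Lemma~\ref{dimensions} with $\kappa=3$ gives item~1 and the sequential bound in item~2.

It remains to bound $\fat_\eta$ at arbitrary scales. Suppose that $a_1,\ldots,a_j$ are shattered, with $j\ge3$ and radii $\rho_1,\ldots,\rho_j$. Let $x_0$ be high on all of them, with witnesses $y_1,\ldots,y_j$. Consider the targets $x$ that are high on $a_1$ and $a_2$. By~\eqref{witness}, they lie within $4R$ of $x_0$. For $i\ge3$, \eqref{witness} and~\eqref{radius} show that $d(x,y_i)<\rho_i$ if $x$ is high on $a_i$, and $d(x,y_i)>\rho_i$ if it is low. Lift the ball of radius $4R$ around $x_0$ to the hyperboloid. The $j-2$ affine functions
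\[
 x\longmapsto\langle x,y_i\rangle+\cosh\rho_i\qquad(3\le i\le j)
\]
then take every pattern of strict signs on $\RR^{m+1}$. No nontrivial linear combination of them can be constant, as it takes both signs. So their linear parts are independent, and $j-2\le m+1$.
\end{proof}

\section{The endpoint of the growth condition}\label{sec:end}
We now prove Theorem~\ref{thm:end}. Sections~\ref{sec:names}--\ref{sec:locate} apply unchanged. Only the space and the reason why locating is hard are different.

\paragraph{The interior point problem.}
In this problem the database is $z_1,\ldots,z_N\in[R]$, and the goal is to output an integer between $\min_iz_i$ and $\max_iz_i$. We use two results of Bun, Nissim, Stemmer and Vadhan~\cite{BNSV}.
\begin{enumerate}
\item[(I1)] A $(\frac15,\frac1{50N^2})$-private algorithm that solves this problem with probability at least $3/4$ on every database has $N=\Omega(\log^*R)$.
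\item[(I2)] Let $N\ge2n'$. Running a $(1,\delta)$-private algorithm on $n'$ records drawn uniformly with replacement from a database of size $N$ is $(6n'/N,\ 4e^{6n'/N}\delta n'/N)$-private.
\end{enumerate}

\paragraph{The space.}
Let $R$ be a large integer and put $b=10001$. By a theorem of Erd\H os and Sachs~\cite{ES}, there is a $b$-regular graph of girth at least $1000R$ with at most $b^{1000R}$ vertices. Let $V$ be one of its components, with the graph metric. This space is $0$-treelike. We may take $B=b^{9R}$, and then $k=50$ satisfies $\log|V|\le(10/9)^k\log B$.

\begin{lemma}\label{graph}
Fix $n'$, and put $N=30n'$ and $\delta=1/(50N^2)$. For sufficiently large $R$, the space $V$ has no $(1,\delta)$-private locator using $n'$ points.
\end{lemma}
\begin{proof}
We turn a locator into an algorithm for the interior point problem. Independently of the database, choose a uniformly random nonbacktracking walk $w_1,\ldots,w_R$ in $V$. Run the locator on $n'$ independent uniform draws from $w_{z_1},\ldots,w_{z_N}$, and let $A$ be its output. Put $\theta=1/100$ and $L=300R$, and define
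\[
 u(y)=\sum_{x\in A}\theta^{\min\{d(y,x),\,L\}}.
\]
Output an index $j$ maximizing $u(w_j)$. By (I2), this is $(\frac15,\delta)$-private for each fixed walk, and hence also for the random walk.

Consider one random nonbacktracking step from $y$ to $y'$. If $d(y,x)=t<L$, then by the girth bound at most one neighbor of $y$ is closer to $x$, and all the others are at distance $t+1$. Since $b-1=\theta^{-2}$, the term of $x$ in $u(y')$ has expectation at most $2\theta^{t+1}$. If $t\ge L$, the term is at most $\theta^{L-1}$. Using $|A|\le b^{108R}\le\theta^{-217R}$, we get
\begin{equation}\label{step}
 \EE\,u(y')\le u(y)/50+\xi,\qquad\xi=\theta^{82R}.
\end{equation}
The same bound holds for a step to a uniformly random neighbor.

Let $j_-=\min_iz_i$ and $j_+=\max_iz_i$. The locator's input is drawn from a cluster. So with probability at least $9/10$ we have $w_{j_-}\in A$, and then $U=\max_{j_-\le j\le j_+}u(w_j)\ge1$. Condition on the segment $w_{j_-},\ldots,w_{j_+}$ and on such an output $A$. The locator saw only points of this segment, so beyond either end the walk continues by random nonbacktracking steps. By~\eqref{step}, the expected value of $u$ after $i$ such steps is at most $50^{-i}U+2\xi$. By Markov's inequality, the probability that $u(w_j)\ge U$ for some $j\notin[j_-,j_+]$ is at most $2/49+2R\xi\le1/10$.

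The output is therefore an interior point with probability at least $0.81$. For large $R$ this contradicts (I1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
Put $k=50$ and $c=1/(50(30k^2)^2)$. For each $n$, apply Lemma~\ref{graph} with $n'=nk^2$, taking $R$ large enough that also $B\ge\max\{B_0,nk\}$. Lemma~\ref{reduction} gives a class $\FF_n=\FF_\Omega$ with no $(1,c/n^2)$-private $(\frac1{10},\frac1{10})$-learner using $n$ examples. Place these classes on disjoint domains, extend each function by zero, and let $\FF$ be their union. A learner for $\FF$ is a learner for every $\FF_n$, which proves the lower bound.

In a shattered tree, the functions that are high at the root all belong to one $\FF_n$. Lemma~\ref{dimensions} with $\kappa=0$ therefore gives $\sfat_\eta(\FF)\le1+10/\eta\le11/\eta$. Likewise, a shattered triple lies in the domain of one $\FF_n$, and every pattern with a high entry is realized within $\FF_n$. The proof of Lemma~\ref{dimensions} used only such patterns, so $\fat_\eta(\FF)\le2$.
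\end{proof}

\section*{AI disclosure}
The results and text of this paper were produced by Claude, an AI system. The proofs have not been refereed or machine-checked.

\appendix
\section{Small closed hyperbolic manifolds}\label{sec:manifold}
This appendix proves Lemma~\ref{manifold}. Compactness of the quotient below is due to Borel and Harish-Chandra~\cite{BHC} and Mostow and Tamagawa~\cite{MoT}, and the trace argument follows Buser and Sarnak~\cite{BS}. Precise covolumes of closely related groups were computed by Belolipetsky~\cite{Bel}. We give an elementary proof that tracks the dependence on $m$.

\paragraph{The four-point inequality.}
Write $d_{ij}=d(x_i,x_j)$, $S_0=d_{12}+d_{34}$, and $S$ for the maximum in~\eqref{four}. In the upper half-space model, $\sinh(d(x,y)/2)$ equals $|x-y|$ divided by twice the geometric mean of the heights of $x$ and $y$. Ptolemy's inequality in Euclidean space thus gives
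\[
 \sinh\tfrac{d_{12}}2\sinh\tfrac{d_{34}}2\le\sinh\tfrac{d_{13}}2\sinh\tfrac{d_{24}}2+\sinh\tfrac{d_{14}}2\sinh\tfrac{d_{23}}2 .
\]
Use $2\sinh t\sinh t'=\cosh(t+t')-\cosh(t-t')$ and $|d_{12}-d_{34}|\le S$. The result is $\cosh(S_0/2)\le3\cosh(S/2)-2$. Hence $e^{S_0/2}\le3e^{S/2}$, and $S_0\le S+2\log3\le S+3$.

\paragraph{Volumes of balls.}
The volume at radius $t$ is proportional to $\int_0^t(\sinh r)^{m-1}dr$. This integral is at most $2^{1-m}e^{(m-1)t}/(m-1)$, and at $t=1/2$ it is at least $2^{-m}/m$. This proves the second assertion.

\paragraph{An arithmetic group.}
Let $\OO=\mathbb Z[\sqrt2]$, and let a bar denote the conjugation $\sqrt2\mapsto-\sqrt2$. Define the hyperboloid by the form
\[
 \langle v,w\rangle=-\sqrt2\,v_0w_0+v_1w_1+\cdots+v_mw_m .
\]
The conjugate form $\langle\cdot,\cdot\rangle'$, whose first coefficient is $+\sqrt2$, is positive definite. Let $\Gamma_1$ be the group of matrices in $\mathrm{GL}_{m+1}(\OO)$ that preserve $\langle\cdot,\cdot\rangle$ and the sheet $\HH^m$. We show that $\HH^m$ is covered by the $\Gamma_1$-translates of $e^{O(m^2\log m)}$ balls of radius $O(m\log m)$.

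The map $v\mapsto(v,\bar v)$ identifies $\OO^{m+1}$ with a lattice of rank $r=2m+2$ in $\RR^{m+1}\times\RR^{m+1}$. Each $x\in\HH^m$ defines a Euclidean norm on this space by
\[
 \|(v,w)\|_x^2=\langle v,v\rangle+2\langle v,x\rangle^2+\langle w,w\rangle' .
\]
The first two terms are the form $\langle v,v\rangle$ with its sign reversed in the direction of $x$. By Cauchy--Schwarz, for lattice vectors $v,v'$ both $\langle v,v'\rangle$ and its conjugate are at most $\|v\|_x\|v'\|_x$ in absolute value. The covolume of the lattice does not depend on $x$, since the isometries of the form act transitively on $\HH^m$ and have determinant $\pm1$. It equals $\sqrt2\,(2\sqrt2)^{m+1}$. For a nonzero lattice vector $v$, the number $\alpha=\langle v,v\rangle\in\OO$ has $\bar\alpha>0$. Hence $|\alpha\bar\alpha|\ge1$, and so $\|v\|_x\ge1$.

Every Euclidean lattice of rank $r$ has a basis whose lengths have product at most $r^r$ times the covolume~\cite{LLS}. For each $x$, choose such a $\mathbb Z$-basis $b_1,\ldots,b_r$. Then $\prod_i\|b_i\|_x\le Q$, where $Q=e^{O(m\log m)}$ does not depend on $x$.

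\paragraph{Counting Gram matrices.}
Put $t_i=\lceil\log_2\|b_i\|_x\rceil\ge0$. Then $\sum_it_i=O(m\log m)$, so there are $e^{O(m\log m)}$ possible sequences $(t_i)$. The number $\langle b_i,b_j\rangle\in\OO$ and its conjugate are at most $2^{t_i+t_j}$ in absolute value, which leaves at most $9\cdot4^{t_i+t_j}$ possibilities. Multiplying over $i$ and $j$, we find that only $e^{O(m^2\log m)}$ matrices $(\langle b_i,b_j\rangle)$ occur as $x$ varies.

Suppose that $x$ and $x'$, with bases $(b_i)$ and $(b_i')$, give the same matrix. The $\mathbb Z$-linear bijection $\gamma$ with $\gamma b_i=b_i'$ preserves the form. It is $\OO$-linear, because
\[
 \langle\gamma(\sqrt2v),\gamma w\rangle=\sqrt2\langle v,w\rangle=\langle\sqrt2\,\gamma v,\gamma w\rangle
\]
for all lattice vectors $v,w$. So one of $\pm\gamma$ lies in $\Gamma_1$.

Write $(x,0)=\sum_ic_ib_i$ with real coefficients. Since $\|(x,0)\|_x=1$, Cramer's rule and Hadamard's inequality give $|c_i|\le Q$. The real-linear extension of $\gamma$ acts on the two factors as $(\gamma,\bar\gamma)$. Thus $(\gamma x,0)=\sum_ic_ib_i'$, and
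\[
 |\langle\gamma x,x'\rangle|\le\|(\gamma x,0)\|_{x'}\le rQ^2 .
\]
Hence $x'$ is within distance $\log(2rQ^2)=O(m\log m)$ of the $\Gamma_1$-orbit of $x$. Choosing one point $x$ for each Gram matrix gives the required balls.

\paragraph{Excluding short loops.}
Put $q=\lceil(2m+2)e^{\ell/2}\rceil$, and let $\Gamma$ consist of the matrices in $\Gamma_1$ that are congruent to the identity modulo $q$. Its index is at most $q^{2(m+1)^2}=e^{O(m^2\ell)}$.

Let $\gamma\in\Gamma$ be different from the identity, and put $\alpha=\tr\gamma-(m+1)\in q\OO$. The matrix $\bar\gamma$ preserves a positive definite form and is not the identity. So $0<|\bar\alpha|\le2m+2$. Since $|\alpha\bar\alpha|\ge q^2$, we get $|\alpha|\ge q^2/(2m+2)$.

On the other hand, fix $x\in\HH^m$ and put $t=d(x,\gamma x)$. Then $\gamma$ is an isometry fixing $x$ followed by a translation of length $t$ along a geodesic through $x$. In the norm $v\mapsto\|(v,0)\|_x$ these maps have operator norms $1$ and $e^t$. Hence $|\tr\gamma|\le(m+1)e^t$ and $|\alpha|\le(2m+2)e^t$. The two bounds on $|\alpha|$ give $t\ge\ell$.

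It follows that $M=\Gamma\backslash\HH^m$ is a manifold. It is covered by the images of $e^{O(m^2\ell)}$ closed balls of radius $O(m\log m)$, so it is compact. The bound on its volume follows from the second assertion and $\ell\ge\log m$. \qed

\end{document}
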